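# Short proofs for the estimation of a distribution from slightly perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bott, Devroye and Kohler (2013) proved four theorems on samples observed with asymptotically negligible errors. The empirical distribution function stays uniformly consistent, whereas no density estimate is $L_1$-consistent in general. The kernel estimate is nevertheless $L_1$-consistent if the errors are small compared with the bandwidth, or if they are independent additive noise.

We give short proofs of all four theorems. One three-line lemma reduces both results on the kernel estimate to shifts of an interval, and the negative result follows from a one-line recursion. The consistency of the kernel estimate for error-free data is not assumed, but comes out as a special case. For additive noise the argument also removes the square integrability of the kernel and yields almost sure convergence.

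*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Additive noise, diagonal argument, kernel density estimate, $L_1$ error, measurement errors, universal consistency.

## 1 Introduction

Consider independent real random variables $X_1,X_2,\dots$ with a common distribution function $F$, and write $F_n$ for the empirical distribution function of the first $n$ of them. According to the Glivenko-Cantelli theorem,
$$\sup_{x\in\mathbb R}|F_n(x)-F(x)|\to0\quad a.s. \tag{1}$$
When $F$ has a density $f$, the probabilities of all Borel sets can be estimated uniformly as well. Indeed, with $\|g\|=\int|g(x)|\,dx$, any two densities satisfy Scheffé's identity
$$\|f-g\|=2\int (f(x)-g(x))_+\,dx, \tag{2}$$
because $f-g$ has integral zero. The integral on the right is the total variation distance, so it is enough to estimate $f$ in $L_1$. To this end choose a *kernel*, by which we mean a Lebesgue integrable function $K$ with $\int K=1$, and nonrandom bandwidths $h_n>0$ with
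$$h_n\to0\quad\text{and}\quad n h_n\to\infty\quad(n\to\infty). \tag{3}$$
Put $K_h(x)=K(x/h)/h$. Then the estimate
$$f_n^*(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i)$$
satisfies $\|f_n^*-f\|\to0$ a.s. for every $f$ (cf. Devroye (1983)).

Bott, Devroye and Kohler (2013) asked what remains of these facts when only approximations $\bar X_{1,n},\dots,\bar X_{n,n}$ of $X_1,\dots,X_n$ are observed and the average error
$$\Delta_n=\frac1n\sum_{i=1}^n|\bar X_{i,n}-X_i|$$
is small. Their answer consists of the four theorems in Section 2. Later work on such perturbations includes the minimax rates of Chao and Dobriban (2023), which require smooth densities. We know of no other proofs of the four theorems, so we compare with the original ones.

The largest simplification concerns additive noise (Theorem 4). The original proof treats the noise through a compactly supported continuous approximation of $f$, its modulus of continuity and an auxiliary null sequence. It treats the smoothing through a quoted theorem on approximate identities, and the random fluctuation through a truncation of the line, with separate estimates for the centre and the tails. Here noise and smoothing are merged into one random shift, whose effect has to be computed only for a uniform density, and (2) makes the truncation unnecessary.

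The original proof of Theorem 2 quotes the error-free consistency theorem and the continuity of translation in $L_1$, and then separates small from large errors. We quote neither result, and the effect of the errors is bounded in one line. The original proof of Theorem 3 assumes that a consistent estimate exists and uses its consistency at every stage of an inductive choice of block lengths. We write down the counterexample by an explicit recursion which applies to any estimate. For Theorem 1, which was elementary already, we only shorten the way to the same inequality.

Several ingredients are borrowed. The comparison with $f_n^*$ in Theorem 2, the oscillating densities in Theorem 3 and the use of the first two moments in Theorem 4 are taken from Bott, Devroye and Kohler (2013). Such densities appear earlier in the negative result of Nobel, Morvai and Kulkarni (1998) on individual sequences. Our recursion adapts the diagonal argument of Putnam (1963) and Gold (1967), in which an adversary waits for the learner to react. Kernels were approximated by step functions in Devroye (1983), and $L_1$ bounds for shifted kernels are familiar from simulation models (cf., e.g., Bott, Felber and Kohler (2015)). The combination of (2) with dominated convergence is due to Scheffé (1947); for density estimates see Glick (1974) and Devroye and Wagner (1979). The passage from mean to almost sure convergence follows Devroye (1991).

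Section 2 states the theorems, and Section 3 contains their proofs.

## 2 Main results

The theorems are numbered as in Bott, Devroye and Kohler (2013), and each contains its counterpart there. In the first two, the $\bar X_{i,n}$ are arbitrary random variables. Let $\hat F_n$ be the empirical distribution function of $\bar X_{1,n},\dots,\bar X_{n,n}$.

**Theorem 1.** *If $F$ is continuous and $\Delta_n\to0$ a.s., then*
$$\sup_{x\in\mathbb R}|\hat F_n(x)-F(x)|\to0\quad a.s.$$

From now on the $X_i$ have a density $f$. The kernel estimate computed from the observed data is
$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-\bar X_{i,n}).$$
It tolerates any errors whose average is of smaller order than the bandwidth.

**Theorem 2.** *Let $K$ be a kernel and let (3) hold.*

*a) If $\Delta_n/h_n\to0$ a.s., then $\|f_n-f\|\to0$ a.s.*

*b) If $\mathbf E\Delta_n/h_n\to0$, then $\mathbf E\|f_n-f\|\to0$.*

The condition $\Delta_n\to0$ alone is too weak, whichever estimate is used. A density estimate here is any Borel function $\varphi_n:\mathbb R\times\mathbb R^n\to\mathbb R$.

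**Theorem 3.** *For every sequence $(\varphi_n)_n$ of density estimates there are a density $f$, independent random variables $X_1,X_2,\dots$ with density $f$, and random variables $\bar X_1,\bar X_2,\dots$ such that $|\bar X_n-X_n|\to0$ a.s., hence $\frac1n\sum_{i=1}^n|\bar X_i-X_i|\to0$ a.s., but*
$$\mathbf P\left\{\|\varphi_n(\cdot,\bar X_1,\dots,\bar X_n)-f\|\ge\tfrac12\right\}\ge\tfrac12\quad\text{for infinitely many }n. \tag{4}$$

Finally, errors which are independent of the true values need not be related to the bandwidth at all.

**Theorem 4.** *Let $\bar X_{i,n}=X_i+Y_{i,n}$, where for each $n$ the pairs $(X_i,Y_{i,n})$, $1\le i\le n$, are independent and $Y_{i,n}$ is independent of $X_i$. Suppose that*
$$\nu_n=\frac1n\sum_{i=1}^n\mathbf P_{Y_{i,n}}$$
*converges weakly to the point mass at zero. If $K$ is a kernel and (3) holds, then*
$$\mathbf E\|f_n-f\|\to0\quad\text{and}\quad\|f_n-f\|\to0\quad a.s.$$

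**Remark 1.** The original statements require a density in Theorem 1, a nonnegative kernel in Theorem 2 and a square integrable kernel in Theorem 4. The last of them asserts convergence in the mean only.

## 3 Proofs

Besides (1) and (2), we use the following general facts.

- Step functions are dense in $L_1(\mathbb R)$.
- Dominated convergence: on any measure space, if $0\le\psi_n\le\psi$ with $\psi$ integrable and $\psi_n\to0$ in measure, then $\int\psi_n\to0$.
- The inequality of McDiarmid (1989): if $J$ is a function of $n$ independent random variables which changes by at most $c$ when one argument is changed, then $\mathbf P\{|J-\mathbf EJ|>\epsilon\}\le2\exp(-2\epsilon^2/(nc^2))$. This is needed only for the almost sure statements in Theorems 2 and 4.

A *box of length $\ell$* is the uniform density on an interval of length $\ell\in(0,\infty)$. Two translates of such an interval by $s$ and $t$ have a symmetric difference of measure $2\min\{|s-t|,\ell\}$. Hence a box $g$ of length $\ell$ satisfies
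$$\|g(\cdot-s)-g(\cdot-t)\|=2\min\left\{\frac{|s-t|}{\ell},1\right\}. \tag{5}$$
The following standard observation lets us replace both the kernel and the unknown density by boxes.

**Lemma 1.** *Let $p_1,p_2,\dots$ be seminorms on $L_1(\mathbb R)$ with $p_n(g)\le2\|g\|$ for all $n$ and $g$. If $p_n(g)\to0$ for every box $g$, then $p_n(g)\to0$ for every $g\in L_1(\mathbb R)$.*

**Proof.** A step function $s$ is a finite linear combination of boxes, so $p_n(s)\to0$. From $p_n(g)\le p_n(s)+2\|g-s\|$ we get $\limsup_np_n(g)\le2\|g-s\|$, and this can be made arbitrarily small. $\square$

### 3.1 Proof of Theorem 1

As functions of $t$, the indicators $1_{\{\bar X_{i,n}\le t\}}$ and $1_{\{X_i\le t\}}$ differ on an interval of length $|\bar X_{i,n}-X_i|$. Thus $\|\hat F_n-F_n\|\le\Delta_n$. Averaging the increasing functions $\hat F_n$ and $F_n$ over $[x-\epsilon,x]$ and over $[x,x+\epsilon]$ gives
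$$F_n(x-\epsilon)-\frac{\Delta_n}{\epsilon}\le\hat F_n(x)\le F_n(x+\epsilon)+\frac{\Delta_n}{\epsilon}$$
for all $x$ and all $\epsilon>0$. Consequently
$$\sup_x|\hat F_n(x)-F(x)|\le\frac{\Delta_n}{\epsilon}+\sup_x|F_n(x)-F(x)|+\sup_x\big(F(x+\epsilon)-F(x)\big).$$
The first two terms tend to zero a.s. as $n\to\infty$. The third tends to zero with $\epsilon$, since a continuous distribution function is uniformly continuous. $\square$

### 3.2 Proof of Theorem 2

The formulas for $f_n$ and $f_n^*$ make sense for every $K\in L_1(\mathbb R)$ and are linear in $K$. So for fixed data $p_n(K)=\|f_n-f_n^*\|$ is a seminorm, and $p_n(K)\le2\|K\|$. If $K$ is a box of length $\ell$, then $K_{h_n}$ is a box of length $\ell h_n$, and (5) yields
$$p_n(K)\le\frac{2\Delta_n}{\ell h_n}.$$
In case a) apply Lemma 1 to $p_n$ at each outcome for which $\Delta_n/h_n\to0$. In case b) apply it to the seminorms $\mathbf Ep_n$. For every kernel we obtain $\|f_n-f_n^*\|\to0$, almost surely in case a) and in the mean in case b).

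Moreover $\|f_n^*-f\|\to0$ in both senses. This is the case $Y_{i,n}=0$ of Theorem 4, whose proof below does not use Theorem 2. The triangle inequality gives both assertions. $\square$

### 3.3 Proof of Theorem 3

Let $U_1,U_2,\dots$ be independent with density $g=1_{[0,1)}$. For $k\in\mathbb N$ the map
$$T_k(x)=\frac12\left(x+\frac{\lfloor kx\rfloor}{k}\right)$$
shrinks each interval $[j/k,(j+1)/k)$ linearly onto its left half. Therefore $|T_k(x)-x|\le1/(2k)$, and $T_k(U_i)$ has a density $g_k$ which equals $2$ on half of $[0,1)$ and vanishes elsewhere. In particular $\|g_k-g\|=1$.

Start with $k_1=1$ and define recursively
$$\bar X_n=T_{k_n}(U_n),\qquad k_{n+1}=\begin{cases}k_n+1&\text{if }\mathbf P\{\|\hat\varphi_n-g\|\ge\frac12\}\ge\frac12,\\ k_n&\text{otherwise,}\end{cases}$$
where $\hat\varphi_n=\varphi_n(\cdot,\bar X_1,\dots,\bar X_n)$. The integers $k_n$ are nonrandom and nondecreasing, so there are two cases.

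If $k_n\to\infty$, take $f=g$ and $X_n=U_n$. Then $|\bar X_n-X_n|\le1/(2k_n)\to0$. The first alternative in the recursion occurs infinitely often, which is (4).

If $k_n=k$ for all $n\ge N$, take $f=g_k$ and $X_n=T_k(U_n)$. For every $n\ge N$ we then have $\bar X_n=X_n$, and the second alternative occurs. So with probability greater than $\frac12$ we have $\|\hat\varphi_n-g\|<\frac12$, and hence $\|\hat\varphi_n-g_k\|>\frac12$. Again (4) holds. $\square$

### 3.4 Proof of Theorem 4

Suppose first that $K$ is a box of length $\ell$. Let $V$ have density $K$, let $Z_n$ have distribution $\nu_n$ and be independent of $V$, and put
$$W_n=Z_n+h_nV.$$
By assumption $W_n\to0$ in probability. As $X_i$ and $Y_{i,n}$ are independent,
$$\mathbf EK_{h_n}(x-X_i-Y_{i,n})=\mathbf E\int K(v)\,f(x-Y_{i,n}-h_nv)\,dv,$$
and averaging over $i$ shows that $\mathbf Ef_n(x)=\mathbf Ef(x-W_n)$.

The seminorms $p_n(g)=\mathbf E\|g(\cdot-W_n)-g\|$ are bounded by $2\|g\|$. By (5) they tend to zero on every box. Fubini's theorem and Lemma 1 give
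$$\|\mathbf Ef_n-f\|\le p_n(f)\to0. \tag{6}$$
Since $\bar X_{1,n},\dots,\bar X_{n,n}$ are independent,
$$\mathbf E\int(f_n(x)-\mathbf Ef_n(x))^2\,dx\le\frac1{n^2}\sum_{i=1}^n\mathbf E\int K_{h_n}(x-\bar X_{i,n})^2\,dx=\frac1{\ell nh_n}\to0. \tag{7}$$
Convergence in $L_1$ and convergence in $L_2$ both imply convergence in measure. So (6) and (7) show that $f_n\to f$ in measure with respect to the product of $\mathbf P$ and Lebesgue measure. Now $f_n$ is a density, whence $0\le(f-f_n)_+\le f$. By (2) and dominated convergence on the product space,
$$\mathbf E\|f_n-f\|=2\,\mathbf E\int(f(x)-f_n(x))_+\,dx\to0.$$

For arbitrary $K\in L_1(\mathbb R)$ put $q_n(K)=\mathbf E\|f_n-f\cdot\int K\|$. These are seminorms bounded by $2\|K\|$, and we have just shown that they tend to zero on boxes. By Lemma 1, $\mathbf E\|f_n-f\|\to0$ for every kernel.

Finally, changing one observation changes $J_n=\|f_n-f\|$ by at most $2\|K\|/n$. McDiarmid's inequality gives
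$$\mathbf P\{|J_n-\mathbf EJ_n|>\epsilon\}\le2\exp\left(-\frac{n\epsilon^2}{2\|K\|^2}\right)$$
for every $\epsilon>0$, and $J_n\to0$ a.s. follows from the Borel-Cantelli lemma. $\square$
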